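\documentclass[reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,citecolor=black,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ud}{\mathcal U_{0,T}}
\newcommand{\Xd}{\mathcal X_{0,T}}
\newcommand{\Xp}{\mathcal X_{1,T}}
\newcommand{\Xn}{\widetilde{\mathcal X}_{1,T}}
\newcommand{\HH}{\mathcal H}
\newcommand{\V}{\mathcal V}
\newcommand{\TT}{\mathcal T}
\newcommand{\CC}{\mathcal C}
\newcommand{\ee}{\mathrm e}
\newcommand{\pk}[1]{\Vert #1\Vert_{\mathrm{pk}}}
\newcommand{\one}{\mathbf 1_{j=0}}
\DeclareMathOperator{\col}{col}
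\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\title[Data-driven reduction with near-optimal certification]{Model Order Reduction of Linear Systems from Data with Certified Error Near That of the Best Linear Interface}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Samari, Nejati, and Lavaei showed how two trajectories of an unknown continuous-time linear system yield a reduced-order model (ROM), an interface, and a bound on the output error. We strengthen their theorem so that the bound is \emph{near-optimal among linear interfaces}. We assume unconstrained inputs, prescribed ROM dynamics, and one set of exact input, state, and derivative samples, with no rank assumption. The benchmark $\gamma^\star$ is the least peak error gain that a stabilizing linear time-invariant interface of any order can guarantee for all systems explaining the data. We characterize when $\gamma^\star$ is finite. In that case, after a stabilization step, one semidefinite program returns a reduction matrix, an interface, and a simulation function with certified gain at most $(1+\varepsilon)\sqrt{\pi/2}\,\gamma^\star$, up to an arbitrarily small slack for the simulation function. Its size is polynomial in the dimensions, $1/\varepsilon$, and a condition number $\chi$ computed from the data. Unless $\mathrm P=\mathrm{NP}$, no algorithm polynomial in the input length and $\chi$ achieves a constant below $\sqrt{\pi/2}$, and none polynomial in the input length alone achieves any constant. The earlier theorem is the memoryless case of our construction, and on a family of three-state systems its bound exceeds ours by an arbitrarily large factor. For derivative noise of size $\delta$, under a robust stabilization condition and on bounded ROM trajectories, the guarantee holds up to an explicit term proportional to $\delta$.
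\end{abstract}

\maketitle

\section{Introduction}
Tools for formal controller synthesis work only in low dimension. Hierarchical control~\cite{GP09} gets around this by synthesizing a controller for a reduced-order model (ROM) and passing its commands to the original system through an \emph{interface}. A \emph{simulation function} (SF) bounds the distance between the two outputs. Obstacles must then be enlarged, and targets shrunk, by this bound. A loose bound can therefore make a feasible task look infeasible.

For unknown linear systems, Samari, Nejati, and Lavaei~\cite[Theorem~3.4]{SNL25} construct a ROM, a static interface, and a quadratic SF from two noise-free trajectories, one of them recorded with zero input. Their conditions are sufficient ones, and they force the data to determine the system. Their theorem also leaves open how the certified error compares with the best error that the data could guarantee.

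\textbf{Primary contribution.} We settle this comparison for linear interfaces. As in~\cite{SNL25}, the output is the full state and the designer chooses the ROM dynamics. Inputs are unconstrained, and the reduction matrix ranges over a given affine set. Let $\gamma^\star$ be the least peak error gain that a stabilizing linear time-invariant interface, of any order, achieves on all systems explaining the data. No form of certificate enters the definition of $\gamma^\star$.
\begin{enumerate}
\item For one arbitrary set of exact data, Theorem~\ref{thm:main} gives necessary and sufficient conditions for $\gamma^\star<\infty$. Under these conditions, a semidefinite program (SDP) designs the reduction matrix together with an interface containing $N$ first-order filters. Its certified gain $\gamma_N$ satisfies
\[
\gamma^\star\le\gamma_N\le\sqrt{\frac\pi2}\Big(1+\frac{4\chi}{\sqrt{N+1}}\Big)\gamma^\star ,
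\]
where $\chi$ is a condition number computed from the data and $\sqrt{\pi/2}<1.254$.
\item The case $N=0$ contains~\cite[Theorem~3.4]{SNL25}, and our bound is never worse (Remark~\ref{rem:N0}). On a family of three-state systems, a single filter beats every SF that this theorem can produce by an arbitrarily large factor (Proposition~\ref{prop:gap}).
\item With bounded noise in the derivative data, a robust stabilization condition, and bounded ROM trajectories, the same upper estimate holds up to an explicit term proportional to the noise level (Theorem~\ref{thm:noise}).
\item Unless $\mathrm P=\mathrm{NP}$, the constant $\sqrt{\pi/2}$ cannot be lowered in time polynomial in the input length and $\chi$, and no constant is attainable in time polynomial in the input length alone (Theorem~\ref{thm:hard}).
\end{enumerate}

\textbf{Related literature.} The theorem of~\cite{SNL25} has been extended to one noisy trajectory, for continuous-time nonlinear systems in~\cite{SSJL25} and for disturbed discrete-time linear systems in~\cite{SSJL26}; see also the survey~\cite{Survey26}. Both extensions assume full-rank data and use quadratic SFs with static interfaces. They minimize quantities that enter their own bounds. To our knowledge, no result in this line compares the bound with the best achievable error. We take the data-based form of the Sylvester equation from~\cite{SSJL26}. The stabilization inequality goes back to~\cite{DPT20}. Asking for a guarantee on all systems that explain the data is the informativity viewpoint of~\cite{vW20}, where necessity is proved for stabilization by static feedback.

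Minimizing the error gain is a peak-to-peak control problem~\cite{DP87}. Quadratic SFs correspond to the invariant ellipsoids of~\cite{ANP96}, which are known to be conservative~\cite{VD95}. For known models and componentwise peak norms, \cite{BS94} obtains rational suboptimal controllers from an Euler approximation, and our filter chain is a form of that idea. Optimizing closed-loop responses while tolerating a residual is also familiar from system level synthesis~\cite{ADLM19}. The constant $\sqrt{\pi/2}$ comes from the little Grothendieck inequality, in the algorithmic form of~\cite{Nes98}. The closest use of it is~\cite{JKN21}, which treats peak-to-peak synthesis for \emph{known discrete-time} models on a \emph{finite horizon}. What we add is a converse for dynamic interfaces under arbitrary exact data (Lemma~\ref{lem:nec}), an explicit relative error estimate in continuous time on the infinite horizon (Lemma~\ref{lem:approx}), and the two hardness reductions, which start from~\cite{BRS} and~\cite{Has01}.

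\textbf{Organization.} Section~\ref{sec:problem} defines the benchmark and states the problem. Section~\ref{sec:design} contains the construction, the main theorem, the noisy case, and the hardness results. Section~\ref{sec:bench} works out two examples in closed form, and Section~\ref{sec:conc} concludes.

\section{Problem description}\label{sec:problem}

\subsection{Notation}
We write $\Vert\cdot\Vert$ for the Euclidean and spectral norms, $\Vert\cdot\Vert_F$ for the Frobenius norm, and $\Vert f\Vert_\infty=\operatorname{ess\,sup}_{t\ge0}\Vert f(t)\Vert$. For $P\succ0$, we put $\Vert z\Vert_P=\Vert\sqrt Pz\Vert$. Vertical stacking is denoted by $\col$, the Moore--Penrose inverse by $\dagger$, and identity matrices by $I$. The symbol $\one$ equals $1$ if $j=0$ and $0$ otherwise.

\subsection{Original Systems and Reduced-Order Models}
The original system and its ROM are
\begin{equation}\label{eq:sys}
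\Sigma:\ \dot x=Ax+Bu,\quad y=x,
\qquad\qquad
\hat\Sigma:\ \dot{\hat x}=\hat A\hat x+\hat B\hat u,\quad \hat y=\Theta\hat x,
\end{equation}
with $x\in\R^n$, $u\in\R^m$, $\hat x\in\R^{\hat n}$, and $\hat u\in\R^{\hat m}$. The pair $(A,B)$ is unknown, and $(\hat A,\hat B)$ is prescribed. The \emph{reduction matrix} $\Theta$ is to be chosen from a given affine set $\TT\subseteq\R^{n\times\hat n}$. This set serves to exclude the useless choice $\Theta=0$. For instance, it may fix the rows of $\Theta$ that the specification involves. We call $e=x-\Theta\hat x=y-\hat y$ the \emph{error}.

\begin{definition}\label{def:interface}
A \emph{linear interface} is a system of any finite order of the form
\[
\dot\omega=A_\omega\omega+B_\omega\col(x,\hat x,\hat u),\qquad
u=C_\omega\omega+D_\omega\col(x,\hat x,\hat u),\qquad \omega(0)=J_\omega\hat x(0).
\]
It \emph{achieves} $(\Theta,\gamma)$ on a set $\CC$ of systems if, for every $(A,B)\in\CC$,
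\begin{enumerate}
\item[(i)] the state matrix of the closed loop in $(x,\omega)$ is Hurwitz;
\item[(ii)] $\Vert e\Vert_\infty\le\gamma\Vert\hat u\Vert_\infty$ for every $\hat x(0)$ and every bounded measurable $\hat u$, whenever $x(0)=\Theta\hat x(0)$.
\end{enumerate}
We denote by $\gamma^\star\in[0,\infty]$ the infimum of all $\gamma$ such that some linear interface achieves $(\Theta,\gamma)$ on $\CC$ for some $\Theta\in\TT$.
\end{definition}

\subsection{Simulation Functions}
Let $\mathsf L\V$ be the one-sided directional derivative of $\V(x,\hat x)$ in the direction $(Ax+Bu,\hat A\hat x+\hat B\hat u)$. The SFs of~\cite{SNL25}, which we call \emph{dissipative}, satisfy
\begin{equation}\label{eq:diss}
\alpha\Vert e\Vert^2\le\V,\qquad \mathsf L\V\le-\kappa\V+\rho\Vert\hat u\Vert^2
\end{equation}
with $\alpha,\kappa,\rho>0$, when $u$ is supplied by an interface. If $\V$ starts at zero, integration along the closed-loop trajectory gives
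\begin{equation}\label{eq:dissint}
\Vert e(t)\Vert^2\le\frac\rho\alpha\int_0^t\ee^{-\kappa(t-s)}\Vert\hat u(s)\Vert^2\,ds .
\end{equation}
The certified gain is thus $\sqrt{\rho/(\alpha\kappa)}$. (The square root is absent from~\cite[Theorem~2.5]{SNL25} and present in~\cite[Theorem~1]{SSJL25}. Section~\ref{sec:space} shows that it is needed.)

The single rate $\kappa$ in~\eqref{eq:diss} prevents near-optimality, as Proposition~\ref{prop:gap} will show. We therefore use a nonsmooth, non-strict version of the original notion of~\cite{GP09}.

\begin{definition}\label{def:SF}
A convex function $\V:\R^n\times\R^{\hat n}\to[0,\infty)$ that vanishes where $x=\Theta\hat x$ is an \emph{SF with gain $\gamma$} if $\Vert e\Vert\le\V(x,\hat x)$ everywhere and, whenever $\V(x,\hat x)\ge\gamma\Vert\hat u\Vert$, some $u$ gives $\mathsf L\V(x,\hat x)\le0$.
\end{definition}

\begin{problem}\label{prob}
Let $\CC$ be the set of systems that explain the data. Decide whether $\gamma^\star<\infty$. If so, construct $\Theta\in\TT$, an interface, and an SF whose certified gain is within a universal constant of $\gamma^\star$.
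\end{problem}

\section{Data-driven design of ROM and SF}\label{sec:design}
The data are $T$ samples, taken from one or several trajectories:
\[
\Ud=[u(t_1)\ \cdots\ u(t_T)],\qquad \Xd=[x(t_1)\ \cdots\ x(t_T)],\qquad \Xp=[\dot x(t_1)\ \cdots\ \dot x(t_T)].
\]
From now on,
\[
\CC=\{(A,B):\Xp=A\Xd+B\Ud\},\qquad Z=\col(\Xd,\Ud).
\]
We do not assume that $Z$ has full row rank, so $\CC$ may be unbounded.

Fix an integer $N\ge0$, a rate $\nu>0$, and a matrix $Q$ with $\Xd Q=I$. The design variables are $\Gamma\in\R^{T\times\hat n}$ and $G=[G_0\ \cdots\ G_N]$, where $G_j\in\R^{T\times\hat m}$ and $\Xd G_0=0$. They determine
\begin{equation}\label{eq:defs}
\begin{gathered}
A_F=\Xp Q,\qquad\Theta=\Xd\Gamma,\qquad \Pi_j=\Xd G_j,\qquad \Pi_{N+1}=0,\\
R_j=\Xp G_j-\nu(\Pi_{j+1}-\Pi_j)-\one\,\Theta\hat B\qquad(0\le j\le N).
\end{gathered}
\end{equation}
Put $\Pi=[\Pi_0\ \cdots\ \Pi_N]$ and $R=[R_0\ \cdots\ R_N]$, and note that $\Pi_0=0$. Our interface feeds $\hat u$ through a chain of filters:
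\begin{equation}\label{eq:interface}
\begin{gathered}
\xi_0=\hat u,\qquad \dot\xi_j=\nu(\xi_{j-1}-\xi_j)\quad(1\le j\le N),\\
z=x-\Theta\hat x-\sum_{j=1}^N\Pi_j\xi_j,\qquad
u=\Ud\Big(Qz+\Gamma\hat x+\sum_{j=0}^NG_j\xi_j\Big).
\end{gathered}
\end{equation}
The filters start at zero unless stated otherwise. The sum $\sum_j\Pi_j\xi_j$ is the part of the error that we plan for. Only the remainder $z$ will be estimated by a quadratic function.

\begin{lemma}\label{lem:rep}
For every $(A,B)\in\CC$, the interface~\eqref{eq:interface} gives
\begin{equation}\label{eq:z}
\dot z=A_Fz+(\Xp\Gamma-\Theta\hat A)\hat x+\sum_{j=0}^NR_j\xi_j .
\end{equation}
\end{lemma}

\begin{proof}
Let $g=Qz+\Gamma\hat x+\sum_{j=0}^NG_j\xi_j$. Then $x=\Xd g$ and $u=\Ud g$, so $\dot x=\Xp g$. Since $\Pi_0=\Pi_{N+1}=0$, we have $\sum_{j=1}^N\Pi_j\dot\xi_j=\nu\sum_{j=0}^N(\Pi_{j+1}-\Pi_j)\xi_j$. Subtracting this and $\Theta(\hat A\hat x+\hat B\xi_0)$ from $\dot x$ yields~\eqref{eq:z}.
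\end{proof}

To bound the sums above, we use two norms of a block row $M=[M_0\ \cdots\ M_N]$:
\begin{align*}
\pk M&=\max_{\Vert w_j\Vert\le1}\Big\Vert\sum_jM_jw_j\Big\Vert=\max_{\Vert c\Vert\le1}\sum_j\Vert M_j^\top c\Vert,\\
\sigma(M)&=\min_{s,p_0,\dots,p_N}\Big\{s:\ \sum_jp_j\le s,\ \begin{bmatrix}sI&M\\M^\top&\diag(p_0I,\dots,p_NI)\end{bmatrix}\succeq0\Big\}.
\end{align*}
The next lemma is a block form of the known $\pi/2$ theorem (cf.~\cite{Nes98,JKN21}). We include the standard argument for completeness.

\begin{lemma}\label{lem:sigma}
The function $\sigma$ is a norm, $\sigma(LM)\le\Vert L\Vert\sigma(M)$ for every matrix $L$, and
\[
\pk M\le\sigma(M)\le\sqrt{\pi/2}\,\pk M.
\]
If only one block of $M$ is nonzero, then $\sigma(M)=\Vert M\Vert$.
\end{lemma}

\begin{proof}
The constraints define a convex cone in $(M,s,p)$, so $\sigma$ is sublinear. The matrix inequality says that $s,p_j\ge0$ and $\Vert\sum_jM_jw_j\Vert^2\le s\sum_jp_j\Vert w_j\Vert^2$ for all $w_j$. All claims except the upper bound follow from this.

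For the upper bound, let $M\ne0$. Setting $q_j=sp_j$ and using SDP duality, which applies because the minimization below is strictly feasible, we obtain
\[
\sigma(M)^2=\min\Big\{\sum_jq_j:M^\top M\preceq\diag(q_jI)\Big\}
=\max\{\tr(MYM^\top):Y\succeq0,\ \tr Y_{jj}=1\ \forall j\}.
\]
Factor a maximizer as $Y=WW^\top$. The block rows $W_j$ have $\Vert W_j\Vert_F=1$. With $C=MW/\Vert MW\Vert_F$,
\[
\sigma(M)=\sum_j\tr(C^\top M_jW_j)\le\sum_j\Vert M_j^\top C\Vert_F .
\]
For a standard Gaussian vector $g$ and any matrix $K$, the singular value decomposition and the concavity of the square root give $\mathbb E\Vert Kg\Vert\ge\sqrt{2/\pi}\,\Vert K\Vert_F$. Hence
\[
\sqrt{2/\pi}\,\sigma(M)\le\mathbb E\sum_j\Vert M_j^\top Cg\Vert\le\pk M\,\mathbb E\Vert Cg\Vert\le\pk M.\qedhere
\]
\end{proof}

We next determine what an \emph{arbitrary} linear interface must satisfy. Consider the following conditions on $\HH\in\R^{T\times n}$, $\hat\kappa>0$, and $\Gamma$:
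\begin{subequations}\label{eq:cond}
\begin{align}
&\Xd\HH=P^{-1}\quad\text{with }P=P^\top\succ0,\label{eq:c1}\\
&\HH^\top\Xp^\top+\Xp\HH\preceq-\hat\kappa\,\Xd\HH,\label{eq:c2}\\
&\Xp\Gamma=\Xd\Gamma\hat A,\qquad\Xd\Gamma\in\TT.\label{eq:c3}
\end{align}
\end{subequations}
We write $M\equiv M'$ if all columns of $M-M'$ lie in the subspace $\Xp(\ker\Xd)$. When $Z$ has full row rank, this subspace is the range of $B$. Given $Q$ and $\Theta$, a \emph{$\gamma$-kernel} is a $C^1$ function $h:[0,\infty)\to\R^{n\times\hat m}$ such that
\begin{equation}\label{eq:kernel}
h(0)\equiv-\Theta\hat B,\qquad \dot h\equiv A_Fh,\qquad \int_0^\infty\Vert h(t)^\top c\Vert\,dt\le\gamma\Vert c\Vert\quad\forall c\in\R^n .
\end{equation}

\begin{lemma}\label{lem:nec}
Suppose a linear interface achieves $(\Theta,\gamma)$ on $\CC$, with $\Theta\in\TT$. Then~\eqref{eq:cond} has a solution with $\Xd\Gamma=\Theta$. Moreover, a $\gamma$-kernel exists for this $\Theta$ and every $Q$ with $\Xd Q=I$.
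\end{lemma}

\begin{proof}
Fix $(A,B)\in\CC$ and let $\zeta=\col(x,\omega)$. Up to terms linear in $(\hat x,\hat u)$, the closed loop is $\dot\zeta=\mathbf A\zeta$ and $\col(x,u)=\mathbf C\zeta$. Put $\mathbf E=\col(I_n,0)$.

\emph{Step 1: the closed loop stays in the range of $Z$.} Let $\eta^\top Z=0$. For all $b\in\R^n$ and $k\in\R$, the system $[A\ B]+kb\eta^\top$ belongs to $\CC$. Its closed-loop matrix $\mathbf A+k\mathbf Eb\eta^\top\mathbf C$ is therefore Hurwitz. By the matrix determinant lemma,
\[
1-k\,\eta^\top\mathbf C(sI-\mathbf A)^{-1}\mathbf Eb\ne0\qquad\text{for all real }s>0.
\]
Since $k$ and $b$ are arbitrary, $\eta^\top\mathbf C(sI-\mathbf A)^{-1}\mathbf E=0$ for all $s>0$. Thus
\begin{equation}\label{eq:blind}
\eta^\top\mathbf C\ee^{\mathbf At}\mathbf E=0\qquad\forall t\ge0.
\end{equation}

Now take a closed-loop trajectory $\zeta$ of $(A,B)$ with bounded $\hat u$ and $x(0)=\Theta\hat x(0)$. Let $\varphi=\eta^\top\col(x,u)$, fix $b\ne0$, and set
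\[
\tilde\zeta(t)=\col(\tilde x(t),\tilde\omega(t))=\int_0^t\ee^{\mathbf A(t-s)}\mathbf Eb\,\varphi(s)\,ds.
\]
By~\eqref{eq:blind}, $\eta^\top\mathbf C\tilde\zeta=0$. Hence $\zeta+k\tilde\zeta$ is the closed-loop trajectory of $[A\ B]+kb\eta^\top$ for the same initial state and the same $\hat u$. Its error $e+k\tilde x$ is bounded uniformly in $k$, so $\tilde x=0$. Then $\dot{\tilde\omega}=A_\omega\tilde\omega$ and $\tilde\omega(0)=0$, so $\tilde\zeta=0$ and $\varphi=0$ almost everywhere. Therefore $\col(x,u)$ lies in the range of $Z$ almost everywhere, and at all times if $\hat u$ is constant.

\emph{Step 2: conditions \eqref{eq:c1} and \eqref{eq:c2}.} Let $S(t)=\mathbf E^\top\ee^{\mathbf At}\mathbf E$ and $g(t)=Z^\dagger\mathbf C\ee^{\mathbf At}\mathbf E$. Both decay exponentially. By~\eqref{eq:blind}, $Zg=\mathbf C\ee^{\mathbf At}\mathbf E$, so $\Xd g=S$ and $\Xp g=[A\ B]Zg=\dot S$. Put $\HH=\int_0^\infty gS^\top dt$. Since $S(0)=I$,
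\[
\Xd\HH=\int_0^\infty SS^\top dt\succ0,\qquad
\Xp\HH+\HH^\top\Xp^\top=\int_0^\infty\frac{d}{dt}(SS^\top)\,dt=-I .
\]
So \eqref{eq:c1} and \eqref{eq:c2} hold with $\hat\kappa=1/\Vert\Xd\HH\Vert$.

\emph{Step 3: condition \eqref{eq:c3}.} Take $\hat u=0$ and $x(0)=\Theta\hat x(0)$. Then $x=\Theta\hat x$ at all times. By Step~1, $\col(x(0),u(0))=Zg$ for some vector $g$. It satisfies $\Xd g=\Theta\hat x(0)$ and $\Xp g=\dot x(0)=\Theta\hat A\hat x(0)$. Letting $\hat x(0)$ run through the standard basis gives the columns of $\Gamma$.

\emph{Step 4: the kernel.} Start from zero with constant $\hat u$, and write $\col(x(t),u(t))=Zg(t)$. Then $g-\Gamma\hat x-Qe\in\ker\Xd$, whence
\[
\dot e=\Xp(g-\Gamma\hat x)-\Theta\hat B\hat u\equiv A_Fe-\Theta\hat B\hat u .
\]
The step response $Y$ from $\hat u$ to $e$ is smooth, with $Y(0)=0$ and $\dot Y\equiv A_FY-\Theta\hat B$. So the impulse response $h=\dot Y$ satisfies the two congruences in~\eqref{eq:kernel}. Finally, fix $t$ and $c$, and let $\hat u(t-s)$ be the unit vector in the direction of $h(s)^\top c$, or zero where this vanishes. Then $\int_0^t\Vert h^\top c\Vert\,ds=c^\top e(t)\le\gamma\Vert c\Vert$.
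\end{proof}

The kernel of a good interface may vary arbitrarily fast and decay arbitrarily slowly. The next lemma converts it into a chain of fixed length, at a cost that depends on neither feature.

\begin{lemma}\label{lem:approx}
Let $h$ be a $\gamma$-kernel for $Q$ and $\Theta$, and let $a>0$ satisfy $a\ge\Vert A_F\Vert$. Put $s=1/\sqrt{N+1}$ and $\nu=a/s$. Then there is $G$ with $\Xd G_0=0$ such that the matrices~\eqref{eq:defs} satisfy
\[
\pk\Pi\le(1+s)\gamma,\qquad\pk R\le3as\gamma .
\]
\end{lemma}

\begin{proof}
Let $\tau=1/\nu$ and $M_0=D_0=0$. For $j\ge1$, define
\[
M_j=\int_{(j-1)\tau}^{j\tau}h(t)\,dt,\qquad D_j=\int_{(j-1)\tau}^{j\tau}(j-\nu t)\,h(t)\,dt .
\]
The weights lie in $[0,1]$. So for $\Vert c\Vert\le1$,
\begin{equation}\label{eq:sums}
\sum_j\Vert M_j^\top c\Vert\le\gamma,\qquad\sum_j\Vert D_j^\top c\Vert\le\gamma .
\end{equation}
For $j\ge0$, multiply $\dot h\equiv A_Fh$ by the hat function $\max\{0,1-|\nu t-j|\}$ and integrate by parts over $[0,\infty)$. Using $h(0)\equiv-\Theta\hat B$, we get
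\[
\nu(M_{j+1}-M_j)+\one\,\Theta\hat B\equiv A_F(M_j-D_j+D_{j+1}).
\]
The correction $\bar\Pi_j=M_j-\tau A_FD_j$ absorbs the difference $D_{j+1}-D_j$ and leaves
\begin{equation}\label{eq:euler}
A_F\bar\Pi_j-\nu(\bar\Pi_{j+1}-\bar\Pi_j)-\one\,\Theta\hat B\equiv-\tau A_F^2D_j .
\end{equation}

We now taper the sequence. For $0\le j\le N+1$, let $\theta_j=1-j/(N+1)$ and $\Pi_j=\theta_j\bar\Pi_j$. Then $\Pi_0=\Pi_{N+1}=0$ and $\Pi_{j+1}=\theta_j\bar\Pi_{j+1}-s^2\bar\Pi_{j+1}$. Multiplying~\eqref{eq:euler} by $\theta_j$ and using $\theta_0=1$ gives, for $0\le j\le N$,
\[
A_F\Pi_j-\nu(\Pi_{j+1}-\Pi_j)-\one\,\Theta\hat B\equiv\bar R_j:=-\theta_j\tau A_F^2D_j+\nu s^2\bar\Pi_{j+1}.
\]
By the meaning of $\equiv$, there is $K_j$ with $\Xd K_j=0$ such that adding $\Xp K_j$ to the left side produces an equality. Set $G_j=Q\Pi_j+K_j$. Then $\Xd G_j=\Pi_j$ and $R_j=\bar R_j$.

Since $\tau a=s$, \eqref{eq:sums} gives $\sum_j\Vert\bar\Pi_j^\top c\Vert\le(1+s)\gamma$ for $\Vert c\Vert\le1$. Hence $\pk\Pi\le(1+s)\gamma$ and
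\[
\pk R\le\tau a^2\gamma+\nu s^2(1+s)\gamma=as(2+s)\gamma\le3as\gamma.\qedhere
\]
\end{proof}

Given any solution $(\HH,\hat\kappa)$ of \eqref{eq:c1}--\eqref{eq:c2}, put $Q=\HH P$, choose $a\ge\Vert\Xp Q\Vert$, and define
\begin{equation}\label{eq:const}
\alpha=\lambda_{\min}(P),\qquad\mu=\frac2{\hat\kappa}\sqrt{\frac{\lambda_{\max}(P)}{\lambda_{\min}(P)}},\qquad\chi=\mu a,\qquad
c_N=\sqrt{\frac\pi2}\Big(1+\frac{4\chi}{\sqrt{N+1}}\Big).
\end{equation}
Our design problem is
\begin{equation}\label{eq:SDP}
\min_{\Gamma,G}\ J(\Gamma,G):=\sigma(\Pi)+\frac{2}{\hat\kappa\sqrt\alpha}\,\sigma(\sqrt PR)
\qquad\text{subject to \eqref{eq:c3} and }\Xd G_0=0 .
\end{equation}
This is an SDP, since $\Pi$ and $R$ are linear in $(\Gamma,G)$. If it is feasible, its minimum is attained, because $J$ is a norm of $(\Pi,R)$ and this pair ranges over an affine set. We can now state the main result.

\begin{theorem}\label{thm:main}
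Consider~\eqref{eq:sys} with exact data $\Ud,\Xd,\Xp$.
\begin{enumerate}
\item[(a)] $\gamma^\star<\infty$ if and only if~\eqref{eq:cond} has a solution.
\end{enumerate}
Assume that it does, and fix any solution $(\HH,\hat\kappa)$ of \eqref{eq:c1}--\eqref{eq:c2}, any $N\ge0$, and any $\nu>0$.
\begin{enumerate}
\item[(b)] Let $(\Gamma,G)$ be feasible for~\eqref{eq:SDP}, with value $J$. The interface~\eqref{eq:interface} achieves $(\Theta,J)$ on $\CC$. For every system in $\CC$ and all $x(0),\hat x(0)$, it guarantees
\begin{equation}\label{eq:bound}
\Vert y(t)-\hat y(t)\Vert\le\frac{\ee^{-\hat\kappa t/2}}{\sqrt\alpha}\Vert e(0)\Vert_P+J\,\Vert\hat u\Vert_\infty\qquad\forall t\ge0.
\end{equation}
For every $\gamma>J$, with $\varrho=\sqrt\alpha\,(\gamma-\sigma(\Pi))$, the function
\begin{equation}\label{eq:V}
\V(x,\hat x)=\gamma\min_{\xi_1,\dots,\xi_N}\max\Big\{\frac1\varrho\Big\Vert x-\Theta\hat x-\sum_{j=1}^N\Pi_j\xi_j\Big\Vert_P,\ \Vert\xi_1\Vert,\dots,\Vert\xi_N\Vert\Big\}
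\end{equation}
is an SF with gain $\gamma$ for every system in $\CC$.
\item[(c)] If $\nu=a\sqrt{N+1}$, the optimal value $\gamma_N$ of~\eqref{eq:SDP} satisfies
\[
\gamma^\star\le\gamma_N\le c_N\,\gamma^\star .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (b). Multiplying~\eqref{eq:c2} by $P$ on both sides gives $A_F^\top P+PA_F\preceq-\hat\kappa P$. Hence $\Vert\ee^{A_Ft}z\Vert_P\le\ee^{-\hat\kappa t/2}\Vert z\Vert_P$. In the coordinates $(z,\xi_1,\dots,\xi_N)$, the closed-loop matrix is block triangular, and its diagonal blocks are $A_F$ and the matrix of the filter chain. It is therefore Hurwitz.

Suppose that $\Vert\hat u\Vert_\infty\le\ell$ and $\Vert\xi_j(0)\Vert\le\ell$ for $1\le j\le N$. From
\[
\xi_j(t)=\ee^{-\nu t}\xi_j(0)+\int_0^t\nu\ee^{-\nu(t-s)}\xi_{j-1}(s)\,ds
\]
and induction on $j$, we get $\Vert\xi_j\Vert_\infty\le\ell$ for all $j$. The term in $\hat x$ in~\eqref{eq:z} vanishes by~\eqref{eq:c3}. Variation of constants and Lemma~\ref{lem:sigma} then give
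\begin{equation}\label{eq:zbound}
\Vert z(t)\Vert_P\le\ee^{-\hat\kappa t/2}\Vert z(0)\Vert_P+\big(1-\ee^{-\hat\kappa t/2}\big)\frac2{\hat\kappa}\sigma(\sqrt PR)\,\ell .
\end{equation}
Moreover, whenever $\Vert\xi_j\Vert\le\ell$ for $1\le j\le N$,
\begin{equation}\label{eq:ebound}
\Vert e\Vert\le\Vert z\Vert_P/\sqrt\alpha+\sigma(\Pi)\,\ell .
\end{equation}
When the filters start at zero, $z(0)=e(0)$. Taking $\ell=\Vert\hat u\Vert_\infty$ proves~\eqref{eq:bound}, and so the interface achieves $(\Theta,J)$.

Next let $\gamma>J$, which means $\varrho>(2/\hat\kappa)\sigma(\sqrt PR)$. The minimum in~\eqref{eq:V} is attained, and $\V$ is a finite convex function that vanishes where $e=0$. Fix $(x,\hat x)$ and a minimizer $\xi$, and put $\ell=\V(x,\hat x)/\gamma$. Then $\Vert z\Vert_P\le\varrho\ell$ and $\Vert\xi_j\Vert\le\ell$, so~\eqref{eq:ebound} gives $\Vert e\Vert\le\gamma\ell=\V(x,\hat x)$. If $\Vert\hat u\Vert\le\ell$, hold $\hat u$ constant and run~\eqref{eq:interface} from the filter state $\xi$. By~\eqref{eq:zbound}, the bounds $\Vert z\Vert_P\le\varrho\ell$ and $\Vert\xi_j\Vert\le\ell$ persist. Thus $\V(x(t),\hat x(t))\le\V(x,\hat x)$ for all $t\ge0$. The trajectory is smooth, and $\V$ is convex and locally Lipschitz. Hence $\mathsf L\V(x,\hat x)\le0$ for the input $u(0)$. This proves (b).

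In (a), necessity is Lemma~\ref{lem:nec}. Sufficiency follows from (b) with $G=0$.

In (c), the first inequality follows from (b). For the second, let a linear interface achieve $(\Theta,\gamma)$ with $\Theta\in\TT$. Lemma~\ref{lem:nec} supplies $\Gamma$ and a $\gamma$-kernel for our fixed $Q$, and Lemma~\ref{lem:approx} supplies $G$. With $s=1/\sqrt{N+1}$, Lemma~\ref{lem:sigma} gives
\begin{equation}\label{eq:final}
J(\Gamma,G)\le\sqrt{\pi/2}\,\big(\pk\Pi+\mu\pk R\big)\le\sqrt{\pi/2}\,(1+s+3\chi s)\gamma\le c_N\gamma .
\end{equation}
The last step uses $\chi\ge1$, which holds because the eigenvalues of $A_F$ have modulus at least $\hat\kappa/2$. Taking the infimum over $\gamma$ proves (c).
\end{proof}

\begin{remark}\label{rem:N0}
Theorem~\ref{thm:main} contains~\cite[Theorem~3.4]{SNL25}. That theorem uses a second, zero-input data set with $\bar{\mathcal X}_{0,T}\bar Q=I$, and a right inverse of $\Ud Q$. The identity
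\[
\begin{bmatrix}\Xd&\bar{\mathcal X}_{0,T}\\\Ud&0\end{bmatrix}
\begin{bmatrix}0&Q\\\bar Q&-\bar Q\end{bmatrix}=\begin{bmatrix}I&0\\0&\Ud Q\end{bmatrix}
\]
shows that the merged data matrix $Z$ has full row rank. Their interface $u=\Ud Qe+\Xi\hat x+\Psi\hat u$ is therefore~\eqref{eq:interface} with $N=0$, $Z\Gamma=\col(\Theta,\Xi)$, $ZG_0=\col(0,\Psi)$, and $\HH$ padded with zeros. Their hypotheses give~\eqref{eq:cond} for any $\TT$ containing their $\Theta$. Applying Young's inequality to~\eqref{eq:z} gives~\eqref{eq:diss} for $\V=\Vert e\Vert_P^2$, with their constants $\kappa=\hat\kappa-\varepsilon$ and $\rho=\Vert\sqrt PR_0\Vert^2/\varepsilon$. Since $\varepsilon(\hat\kappa-\varepsilon)\le\hat\kappa^2/4$, we have $J\le\sqrt{\rho/(\alpha\kappa)}$. Appending $G_1=\dots=G_N=0$ does not change $J$. So~\eqref{eq:SDP} is never worse than their design, for any $N$ and $\nu$.
\end{remark}

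\begin{remark}
If $N+1\ge(4\chi/\varepsilon)^2$, then $c_N\le(1+\varepsilon)\sqrt{\pi/2}$. The SDP has $O(T\hat n+T(N+1)\hat m)$ variables and two matrix inequalities of order $n+(N+1)\hat m$. The filters belong to the interface, so formal synthesis is still carried out on $\hat n$ states.
\end{remark}

Algorithm~\ref{alg} collects the steps that solve Problem~\ref{prob}.

\begin{algorithm}[ht]
\caption{ROM, interface, and SF from exact data}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $\Ud,\Xd,\Xp$; matrices $\hat A,\hat B$; affine set $\TT$; tolerance $\varepsilon>0$
\STATE Find $\HH$ with $\Xd\HH$ symmetric positive definite and $\HH^\top\Xp^\top+\Xp\HH\prec0$
\STATE If there is none, or if \eqref{eq:c3} has no solution, report $\gamma^\star=\infty$ and stop
\STATE Take the largest $\hat\kappa$ allowed by \eqref{eq:c2}, and compute $P$, $Q$, $a=\Vert\Xp Q\Vert$, and $\chi$
\STATE Set $N+1=\lceil(4\chi/\varepsilon)^2\rceil$ and $\nu=a\sqrt{N+1}$, and solve \eqref{eq:SDP}
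\ENSURE $\Theta=\Xd\Gamma$, interface \eqref{eq:interface}, SF \eqref{eq:V}, and bound \eqref{eq:bound} with $J\le(1+\varepsilon)\sqrt{\pi/2}\,\gamma^\star$
\end{algorithmic}
\end{algorithm}

\subsection{Noisy data}
As in~\cite{SSJL25}, suppose that the derivatives are corrupted. We know $\Ud$, $\Xd$, and $\Xn=\Xp+E$, where $\Vert E\Vert\le\delta$. We replace~\eqref{eq:c2} by its usual robust version: for some $\lambda>0$,
\begin{equation}\label{eq:robust}
\begin{bmatrix}\HH^\top\Xn^\top+\Xn\HH+\hat\kappa\,\Xd\HH+\lambda\delta^2I&\HH^\top\\\HH&-\lambda I\end{bmatrix}\preceq0 .
\end{equation}
If~\eqref{eq:c2} holds strictly, then~\eqref{eq:robust} holds with $\lambda=1/\delta$ for all small $\delta>0$. Let $\tilde R$ be defined as in~\eqref{eq:defs}, with $\Xn$ in place of $\Xp$. For a radius $r>0$, put
\[
\tilde J=\sigma(\Pi)+\frac2{\hat\kappa\sqrt\alpha}\sigma(\sqrt P\tilde R)
+\mu r\Vert\Xn\Gamma-\Xd\Gamma\hat A\Vert+\mu\delta\big(r\Vert\Gamma\Vert+\sigma(G)\big).
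\]
Minimizing $\tilde J$ subject to $\Xd\Gamma\in\TT$ and $\Xd G_0=0$ is an SDP in the measured data. Let $\tilde\gamma_N$ be its optimal value.

\begin{theorem}\label{thm:noise}
Assume \eqref{eq:c1} and~\eqref{eq:robust}. Use~\eqref{eq:const} with $Q=\HH P$ and $a=\Vert\Xn Q\Vert+\delta\Vert Q\Vert$, and let $\nu=a\sqrt{N+1}$.
\begin{enumerate}
\item[(a)] For every feasible $(\Gamma,G)$, the true system under the interface~\eqref{eq:interface} satisfies
\[
\Vert y(t)-\hat y(t)\Vert\le\ee^{-\hat\kappa t/2}\Vert e(0)\Vert_P/\sqrt\alpha+\tilde J\qquad\forall t\ge0,
\]
provided that $\Vert\hat u\Vert_\infty\le1$ and $\Vert\hat x\Vert_\infty\le r$.
\item[(b)] Suppose a linear interface achieves $(\Theta,\gamma)$, with $\Theta\in\TT$, on the set $\CC$ defined by the \emph{exact} data. Let $\beta$ be the least positive singular value of $\col(\Xd,\Xp)$. Then
\[
\tilde\gamma_N\le c_N\gamma+\frac{3\mu\delta}{\beta}\Big(\big(r+r\Vert\hat A\Vert+\Vert\hat B\Vert\big)\Vert\Theta\Vert+(2+7\nu)\gamma\Big).
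\]
\end{enumerate}
\end{theorem}

When $Z$ has full row rank, the competitor in (b) may be designed with full knowledge of the true system.

\begin{proof}
We have $-E\HH-\HH^\top E^\top\preceq\lambda\delta^2I+\lambda^{-1}\HH^\top\HH$. So the Schur complement of~\eqref{eq:robust} shows that the exact data satisfy~\eqref{eq:c2}. Also $\Vert A_F\Vert\le a$.

(a) The forcing term in~\eqref{eq:z} equals
\[
(\Xn\Gamma-\Xd\Gamma\hat A)\hat x-E\Gamma\hat x+\sum_j(\tilde R_j-EG_j)\xi_j.
\]
Since $\Vert\xi_j\Vert_\infty\le1$, its $P$-norm is at most $\frac12\hat\kappa\sqrt\alpha\,(\tilde J-\sigma(\Pi))$. The claim follows as in \eqref{eq:zbound} and~\eqref{eq:ebound}.

(b) Take the pair $(\Gamma,G)$ used in~\eqref{eq:final}, and project its columns orthogonally onto the row space of $\col(\Xd,\Xp)$. This preserves $\Theta$, $\Pi$, $R$, and the constraints. Every vector $g$ in that row space satisfies $\beta\Vert g\Vert\le\Vert\Xd g\Vert+\Vert\Xp g\Vert$. Hence $\beta\Vert\Gamma\Vert\le(1+\Vert\hat A\Vert)\Vert\Theta\Vert$. Lemma~\ref{lem:approx} gives $\pk\Pi\le2\gamma$ and $\pk R\le3\nu\gamma$, so by~\eqref{eq:defs},
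\[
\beta\pk G\le(1+2\nu)\pk\Pi+\pk R+\Vert\Theta\hat B\Vert\le(2+7\nu)\gamma+\Vert\Theta\Vert\Vert\hat B\Vert .
\]
Since $\tilde R=R+EG$ and $\Xn\Gamma-\Xd\Gamma\hat A=E\Gamma$, we have
\begin{equation}\label{eq:perturb}
\tilde J\le J+2\mu\delta\big(r\Vert\Gamma\Vert+\sigma(G)\big).
\end{equation}
Now apply~\eqref{eq:final}, Lemma~\ref{lem:sigma}, and $2\sqrt{\pi/2}<3$.
\end{proof}

\subsection{Sharpness}
Theorem~\ref{thm:main} loses the factor $\sqrt{\pi/2}$, and its SDP grows polynomially with $\chi$. We now show that neither feature can be removed unless $\mathrm P=\mathrm{NP}$. An \emph{instance} consists of rational exact data, rational $\hat A$, $\hat B$, and equations for $\TT$, and a rational solution of~\eqref{eq:cond}. Its number $\chi$ is given by~\eqref{eq:const} with $a=\Vert A_F\Vert$. A \emph{$C$-approximation} is a number in $[\gamma^\star,C\gamma^\star]$.

\begin{theorem}\label{thm:hard}
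Assume $\mathrm P\ne\mathrm{NP}$. The following hold even for $\hat n=\hat m=1$.
\begin{enumerate}
\item[(a)] For no constant $C<\sqrt{\pi/2}$ can a $C$-approximation be computed in time polynomial in the input length and $\chi$.
\item[(b)] For no constant $C$ can a $C$-approximation be computed in time polynomial in the input length.
\end{enumerate}
\end{theorem}

\begin{proof}
We use two known results.
\begin{itemize}
\item For each $C<\sqrt{\pi/2}$, it is NP-hard to approximate $\max_{\Vert c\Vert\le1}\Vert M^\top c\Vert_1$ within a factor $C$, given a matrix $M$~\cite[Theorem~1.3]{BRS}. This quantity is $\pk M$, with the columns as blocks.
\item For each $\varepsilon>0$, given linear equations modulo $2$ in three variables each, it is NP-hard to distinguish whether a fraction at least $1-\varepsilon$ or at most $1/2+\varepsilon$ of them can be satisfied~\cite{Has01}.
\end{itemize}
In both reductions, $\hat A=0$, $\hat B=1$, $Z=I$, and $\Xp=[A\ B]$, so that $\CC=\{(A,B)\}$. If $(A+BF)^\top P+P(A+BF)\preceq-\hat\kappa P$, then $\HH=\col(I,F)P^{-1}$ solves \eqref{eq:c1}--\eqref{eq:c2}. Fix a small rational $\varepsilon\in(0,1/4)$.

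(a) Let $M=[M_1\ \cdots\ M_k]\in\mathbb Q^{d\times k}$ be scaled so that its largest entry has modulus $1$. Then $1\le\pk M\le kd$. Put $q=\lceil8k/\varepsilon\rceil$, $K=kq$, and $\delta_1=\varepsilon/K$. Let $\dot w=A_0w+bv$, with $w=\col(p,o)\in\R^{K+d}$, be the system
\[
\dot p_1=-p_1+\delta_1v,\qquad\dot p_i=-p_i+p_{i-1}\quad(2\le i\le K),\qquad
\dot o=-o+\delta_1^{-1}\sum_{l=1}^kM_l\,p_{lq-1}.
\]
Write $w_v$ for its response from rest, and let $g=\sup_{\Vert v\Vert_\infty\le1}\Vert w_v\Vert_\infty$. Then $p_i=\delta_1f_i*v$ and $o=\sum_lM_l(f_{lq}*v)$, where $f_i(t)=t^{i-1}\ee^{-t}/(i-1)!$ is a probability density with mean and variance $i$. Hence $g\le\pk M+\varepsilon$.

The intervals $I_l=(lq-q/2,\,lq+q/2)$ are disjoint. By Chebyshev's inequality, $f_{lq}$ has mass at most $4k/q\le\varepsilon/2$ outside $I_l$. Given signs $s_1,\dots,s_k$, let $t=(k+1)q$, and put $v(t-t')=s_l$ for $t'\in I_l$ and $v=0$ elsewhere. Then $|(f_{lq}*v)(t)-s_l|\le\varepsilon$ for each $l$. Choosing signs that attain $\pk M$, we conclude that
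\[
(1-\varepsilon)\pk M\le g\le(1+\varepsilon)\pk M .
\]

Let $L=2+kd/\delta_1$, so that $\Vert A_0\Vert\le L$, and let $\delta_2=\varepsilon/(2kdL)$. The instance has state $x=\col(w,x_n)$ and
\[
\dot w=A_0w-\delta_2A_0b\,x_n,\qquad\dot x_n=u,\qquad\TT=\{\Theta\},\quad\Theta=\col(b,1/\delta_2).
\]
Since $A\Theta=0$, the vector $\Gamma=\col(\Theta,0)$ solves~\eqref{eq:c3}. The error obeys
\[
\dot e_w=A_0e_w-\delta_2A_0b\,e_n-b\hat u,\qquad\dot e_n=u-\hat u/\delta_2 .
\]
From $e(0)=0$, it follows that $e_w=-w_{\hat u}-\delta_2A_0w_{e_n}$. The stabilizing interface $u=\hat u/\delta_2-e_n$ keeps $e_n=0$, so $\gamma^\star\le g$. Conversely, any interface with gain $\gamma$ gives $g\le\gamma+\delta_2Lg\gamma\le(1+\varepsilon)\gamma$. Thus a $C$-approximation determines $\pk M$ within the factor $C(1+\varepsilon)^2/(1-\varepsilon)$, which is below $\sqrt{\pi/2}$ for small $\varepsilon$.

It remains to bound $\chi$. Take $Fx=-x_n$. In the order $(x_n,p,o)$, the matrix $A+BF$ is block lower triangular, and its three off-diagonal blocks have norm at most $L$. The symmetric parts of its diagonal blocks are at most $(\cos\frac\pi{K+1}-1)I\preceq-\hat\kappa I$, where $\hat\kappa=2/(K+1)^2$. Let $\sqrt P=\diag(1,\vartheta I,\vartheta^2I)$ with $\vartheta=\hat\kappa/(6L)$. The off-diagonal part of $\sqrt P(A+BF)\sqrt P^{\,-1}$ has norm at most $3L\vartheta=\hat\kappa/2$. This gives the required Lyapunov inequality, and $\chi=2\Vert A+BF\Vert/(\hat\kappa\vartheta^2)$ is polynomial in $k$ and $d$.

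(b) Encode $d$ equations in $k$ variables by the average $f$ of $d$ signed multilinear monomials of degree three. On $\{\pm1\}^k$, the fraction of satisfied equations is then $(1+f)/2$. Let $f^\star$ be the maximum of $f$ on this set. It is NP-hard to distinguish $f^\star\ge1/2$ from $f^\star\le\varepsilon$. Put $L=120$ and
\[
\varphi(t)=f(\cos Lt,\cos L^2t,\dots,\cos L^kt).
\]
Since $f$ is odd and multilinear, $|\varphi|\le f^\star$.

We claim that $\varphi\ge f^\star-1/4$ on an interval of positive length inside $[0,1]$. Let $(s_i)$ maximize $f$, and let $I_0=[0,3\pi/L]$. Suppose $I_{i-1}$ has length $3\pi/L^i$. Its first two thirds contain a point $t_i$ with $\cos L^it_i=s_i$. Put $I_i=[t_i,t_i+3\pi/L^{i+1}]\subseteq I_{i-1}$. On $I_k$, each cosine is within $3\pi/L$ of its $s_i$. Hence $\varphi\ge f^\star-9\pi/L\ge f^\star-1/4$ there.

Expanding the products writes $\varphi$ as a sum of $4d$ cosines, with coefficients $\pm1/(4d)$ and integer frequencies of $O(k)$ bits. Thus $\varphi(t)=c^\top\ee^{-\Omega t}b$, where $\Omega$ is a skew-symmetric integer matrix of order $p=8d$, and $b,c$ are rational with $\Vert b\Vert\le1$ and $\Vert c\Vert\le p$. Let $A_0=I+\Omega$ and $\delta_1=\varepsilon/p^2$. The instance has state $\col(w,v_1,v_2)\in\R^{p+1+p}$ and
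\[
\dot w=A_0w+bv_1+\delta_1v_2,\qquad\col(\dot v_1,\dot v_2)=u,\qquad
\TT=\{\col(\theta,\theta_1,\theta_2):c^\top\theta=1\}.
\]
Every $\theta$ with $c^\top\theta=1$ extends to a solution of~\eqref{eq:c3}, through $\Theta=\col(\theta,0,-A_0\theta/\delta_1)$ and $\Gamma=\col(\Theta,0)$. Choose $F$ so that $\dot v_1=-v_1$ and $\ddot w=-w-2\dot w$. The quadratic form $\Vert w\Vert^2+\Vert w+\dot w\Vert^2+v_1^2$ in the state then gives a rational $P\succ0$ with $\hat\kappa=1$. So the instance is built in polynomial time.

For $h=\col(h_w,h_1,h_2)$, the congruences in~\eqref{eq:kernel} read
\[
h_w(0)=-\theta,\qquad\dot h_w=A_0h_w+bh_1+\delta_1h_2 .
\]
A $\gamma$-kernel is integrable and $\Vert\ee^{-A_0t}\Vert=\ee^{-t}$. Therefore $\theta=\int_0^\infty\ee^{-A_0t}(bh_1+\delta_1h_2)\,dt$. Each coordinate of $h$ has $L^1$ norm at most $\gamma$, so
\[
1=c^\top\theta\le f^\star\gamma+\delta_1p^2\gamma=(f^\star+\varepsilon)\gamma.
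\]
By Lemma~\ref{lem:nec}, $f^\star\le\varepsilon$ implies $\gamma^\star\ge1/(2\varepsilon)$.

Suppose instead that $f^\star\ge1/2$. Take $h_2=0$ and a smooth $h_1\ge0$ supported in $I_k$ with $\int\ee^{-t}\varphi h_1\,dt=1$. Then $\int h_1\le4\ee<11$. Put
\[
h_w(t)=-\int_t^\infty\ee^{A_0(t-s)}b\,h_1(s)\,ds,\qquad\theta=-h_w(0).
\]
Then $c^\top\theta=1$ and $\int\Vert h_w\Vert\le\int h_1$, so $h$ is a $22$-kernel. Lemma~\ref{lem:approx}, the estimate~\eqref{eq:final}, and Theorem~\ref{thm:main}(b) give $\gamma^\star\le22c_N$ for every $N$. Hence $\gamma^\star<28$. For $\varepsilon<1/(56C)$, a $C$-approximation distinguishes the two cases.
\end{proof}

\subsection{Limitations}
The benchmark $\gamma^\star$ refers to linear time-invariant interfaces. Nonlinear controllers can do better in peak-to-peak problems~\cite{Sto95}, and we claim no general guarantee relative to them. We do not optimize $(\hat A,\hat B)$ or impose input bounds, and the state samples are exact. The number of filters that Theorem~\ref{thm:main}(c) requires can be large for stiff systems. Part~(b) is valid for all $N$ and $\nu$, however, and one filter stage is enough in both examples below. Finally, we do not claim that the noise term in Theorem~\ref{thm:noise} is optimal.

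\section{Set of benchmarks}\label{sec:bench}
Both examples are computed in closed form. We assume that $Z$ has full row rank, as the hypotheses of~\cite{SNL25} imply. Then $\Pi_1$ and the input coefficients $\Psi_j=\Ud G_j$ may be chosen freely, and $\Xp G_j=A\Pi_j+B\Psi_j$.

\subsection{Comparison with recent literature: a system with two time scales}
For $0<\varepsilon\le1/4$, consider the controllable system
\begin{equation}\label{eq:ex}
\dot x_1=-\varepsilon x_1+\varepsilon^3x_3,\qquad\dot x_2=-x_2+\varepsilon x_3,\qquad\dot x_3=u,
\end{equation}
with the ROM $\dot{\hat x}=\hat u$ and $\TT=\{\Theta\in\R^3:\Theta_3=1\}$.

\begin{proposition}\label{prop:gap}
For~\eqref{eq:ex}, the SDP~\eqref{eq:SDP} with $N=\nu=1$ and a suitable $(\HH,\hat\kappa)$ has value at most $3\varepsilon$. In contrast, let $\Theta\in\TT$, and consider any interface, linear or not, whose trajectories from $e(0)=0$ satisfy~\eqref{eq:dissint}. Then $\sqrt{\rho/(\alpha\kappa)}\ge\sqrt\varepsilon/4$.
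\end{proposition}

The lower bound covers every dissipative SF that vanishes where $x=\Theta\hat x$, quadratic or not. The ratio of the two certified gains is at least $1/(12\sqrt\varepsilon)$, which is unbounded as $\varepsilon\to0$.

\begin{proof}
Take the feedback $\Ud Q=[0\ \ 0\ \ {-1}]$. Diagonal dominance gives $A_F+A_F^\top\prec-\varepsilon I$, so we may use $P=I$ and $\hat\kappa=\varepsilon$. Choose
\[
\Theta=\col(\varepsilon^2,\varepsilon,1),\qquad\Ud\Gamma=0,\qquad\Pi_1=\col(0,-\varepsilon,0),\qquad\Psi_0=1,\qquad\Psi_1=0 .
\]
Then $A\Theta=0$, $R_0=\col(-\varepsilon^2,0,0)$, and $R_1=0$. Hence $J=\varepsilon+(2/\varepsilon)\varepsilon^2=3\varepsilon$.

For the lower bound, put $g=\sqrt{\rho/(\alpha\kappa)}$. With $\hat u=0$ and $\hat x(0)=1$, \eqref{eq:dissint} forces $x(t)=\Theta$ for all $t$. So $\Theta=\col(\varepsilon^2,\varepsilon,1)$, and
\[
\dot e_1=-\varepsilon e_1+\varepsilon^2(\varepsilon e_3-\hat u),\qquad\dot e_2=-e_2+\varepsilon(e_3-\hat u).
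\]
Apply $\hat u=1$. By~\eqref{eq:dissint}, $\Vert e(t)\Vert\le g\sqrt\kappa$ on $[0,1]$. If $g\sqrt\kappa<\varepsilon/2$, then $|e_3|\le1/8$ on this interval, and so $|e_2(1)|\ge\frac78(1-\ee^{-1})\varepsilon>\varepsilon/2$. This is a contradiction. Thus $g\sqrt\kappa\ge\varepsilon/2$, which proves the claim when $\kappa\le4\varepsilon$.

If $\kappa>4\varepsilon$, apply $\hat u=1$ on $[0,t_0]$ and $\hat u=0$ afterwards. By~\eqref{eq:dissint}, $\Vert e(t)\Vert\le g$ for $t\le t_0$, and $\Vert e(t)\Vert\le g\,\ee^{-2\varepsilon(t-t_0)}$ for $t\ge t_0$. Hence $\ee^{\varepsilon t}e_1(t)\to0$, and the equation for $e_1$ gives
\[
\frac{\ee^{\varepsilon t_0}-1}{\varepsilon}=\varepsilon\int_0^\infty\ee^{\varepsilon t}e_3(t)\,dt\le2g\,\ee^{\varepsilon t_0}.
\]
Letting $t_0\to\infty$ yields $g\ge1/(2\varepsilon)\ge\sqrt\varepsilon/4$.
\end{proof}

The SFs of~\cite{SSJL25} allow an offset $\eta$ on the right side of the second inequality in~\eqref{eq:diss}. For the above $\Theta$, a quadratic SF $\Vert e\Vert_P^2$, and a static linear interface, this does not close the gap. Suppose that the inequality with offset holds at $\hat x=0$ and $\hat u=\pm1$ for all $x\in\R^3$. By homogeneity, \eqref{eq:diss} then holds at $\hat x=0$ with $\rho+\eta$ in place of $\rho$. Since $A\Theta=0$, it holds for all $\hat x$ once the term $\Xi\hat x$ is dropped from the interface. So their bound $\sqrt{(\rho+\eta)/(\alpha\kappa)}$ for $\Vert\hat u\Vert_\infty=1$ is at least $\sqrt\varepsilon/4$. By~\eqref{eq:perturb}, our design above certifies $3\varepsilon+O(\delta)$ from noisy data, for fixed $\varepsilon$, $r$, and $Z$. Here we use that the proof of Theorem~\ref{thm:noise}(a) is valid for every $\nu>0$.

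\subsection{Spacecraft docking}\label{sec:space}
The spacecraft of~\cite[Section~4.2]{SNL25} has position $p\in\R^2$ and velocity $v=\dot p$, with $B=\col(0,I)$. The ROM used there has $\hat A=-10^{-4}I$, $\hat B=0.1I$, and $\Theta=\col(I,-10^{-4}I)$. The reported constants $\alpha=9.0420\times10^{-9}$, $\rho=2.1718\times10^{-9}$, and $\kappa=4$ certify the gain $\sqrt{\rho/(\alpha\kappa)}\approx0.245$.

Keep this ROM, and take $N=1$ and $\Pi_1=0.1\col(-I/\nu,\,I)$. The position blocks of $R_0$ and $R_1$ vanish, and $\Psi_0,\Psi_1$ can be chosen to cancel the velocity blocks. Thus $J=0.1\sqrt{1+\nu^{-2}}$, which is below $0.1005$ for $\nu=10$.

No interface of any kind has a gain below $0.1$ for this ROM. Indeed, $\dot e_p=e_v-0.1\hat u$. For constant $\hat u$, a bounded $e_p$ forces the time average of $e_v$ to tend to $0.1\hat u$. Our certificate is therefore within $0.5\%$ of optimal. The same argument shows that $\rho/(\alpha\kappa)\approx0.060$, without the square root, is not a valid gain.

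\section{Conclusion}\label{sec:conc}
For linear systems with exact data, unconstrained inputs, and prescribed ROM dynamics, we characterized when a linear interface can guarantee a finite error gain. We then gave an SDP whose certificate comes within $(1+\varepsilon)\sqrt{\pi/2}$ of the best such gain. Unless $\mathrm P=\mathrm{NP}$, this constant is optimal among algorithms polynomial in the input length and $\chi$. Under a robust stabilization condition, the upper estimate extends to noisy derivative data and bounded ROM trajectories, with an additive noise term. Comparable guarantees under input constraints, or with $(\hat A,\hat B)$ among the design variables, are left open.

\begin{thebibliography}{SSJL26}

\bibitem[ADLM19]{ADLM19} J.~Anderson, J.~C. Doyle, S.~H. Low, and N.~Matni. System level synthesis. \emph{Annual Reviews in Control}, 47, 2019.

\bibitem[ANP96]{ANP96} J.~Abedor, K.~Nagpal, and K.~Poolla. A linear matrix inequality approach to peak-to-peak gain minimization. \emph{International Journal of Robust and Nonlinear Control}, 6, 1996.

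\bibitem[BRS17]{BRS} J.~Bri\"et, O.~Regev, and R.~Saket. Tight hardness of the non-commutative Grothendieck problem. \emph{Theory of Computing}, 13, 2017. arXiv:1412.4413.

\bibitem[BS94]{BS94} F.~Blanchini and M.~Sznaier. Rational $L^1$ suboptimal compensators for continuous-time systems. \emph{IEEE Transactions on Automatic Control}, 39, 1994.

\bibitem[DP87]{DP87} M.~A. Dahleh and J.~B. Pearson. $L^1$-optimal compensators for continuous-time systems. \emph{IEEE Transactions on Automatic Control}, 32, 1987.

\bibitem[DPT20]{DPT20} C.~De Persis and P.~Tesi. Formulas for data-driven control: Stabilization, optimality, and robustness. \emph{IEEE Transactions on Automatic Control}, 65, 2020.

\bibitem[GP09]{GP09} A.~Girard and G.~J. Pappas. Hierarchical control system design using approximate simulation. \emph{Automatica}, 45, 2009.

\bibitem[H{\aa}s01]{Has01} J.~H{\aa}stad. Some optimal inapproximability results. \emph{Journal of the ACM}, 48, 2001.

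\bibitem[JKN21]{JKN21} A.~Juditsky, G.~Kotsalis, and A.~Nemirovski. Tight computationally efficient approximation of matrix norms with applications. arXiv:2110.04389, 2021.

\bibitem[Nes98]{Nes98} Yu.~Nesterov. Semidefinite relaxation and nonconvex quadratic optimization. \emph{Optimization Methods and Software}, 9, 1998.

\bibitem[SAG+26]{Survey26} B.~Samari, A.~Abate, A.~Girard, M.~Zamani, A.~Nejati, and A.~Lavaei. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908, 2026.

\bibitem[SNL25]{SNL25} B.~Samari, A.~Nejati, and A.~Lavaei. Model order reduction from data with certification. arXiv:2502.01094, 2025.

\bibitem[SSJL25]{SSJL25} B.~Samari, H.~Sandberg, K.~H. Johansson, and A.~Lavaei. Data-driven model order reduction of nonlinear systems with noisy data. arXiv:2507.18131, 2025.

\bibitem[SSJL26]{SSJL26} B.~Samari, H.~Sandberg, K.~H. Johansson, and A.~Lavaei. From noisy data to hierarchical control: A model-order-reduction framework. arXiv:2603.25057, 2026.

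\bibitem[Sto95]{Sto95} A.~A. Stoorvogel. Nonlinear $L_1$ optimal controllers for linear systems. \emph{IEEE Transactions on Automatic Control}, 40, 1995.

\bibitem[VD95]{VD95} S.~R. Venkatesh and M.~A. Dahleh. Does star norm capture $\ell_1$ norm? In \emph{Proceedings of the American Control Conference}, 1995.

\bibitem[WETC20]{vW20} H.~J. van Waarde, J.~Eising, H.~L. Trentelman, and M.~K. Camlibel. Data informativity: A new perspective on data-driven analysis and control. \emph{IEEE Transactions on Automatic Control}, 65, 2020.

\end{thebibliography}
\end{document}
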